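# A Quantum Coarea Inequality: Cheeger and Log-Sobolev Bounds from the Layer Cake

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain mixes slowly only if it has a bottleneck, and the bottleneck can be found among the level sets of a likelihood ratio. We show that the Neyman–Pearson projections of the quantum layer cake representation play the same role. We work in finite dimension with a full-rank stationary state, and all constants are independent of both. For every positive trace-preserving map fixing that state, we prove a coarea inequality and a Cheeger lower bound. They give upper and lower bounds on the continuous-time mixing time in terms of a conductance. For channels with KMS detailed balance, we obtain the two-sided inequality $\bar\Phi^2/23\le\lambda\le2\bar\Phi$ between the spectral gap and a conductance averaged over the modular flow. The upper bound fails without the average. Finally, for primitive Lindbladians with KMS detailed balance, we determine the spectral gap and the log-Sobolev constant, up to universal factors, from the modular-averaged lifetimes of projections.

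## 1. Introduction

The data-processing inequality says that a divergence from a stationary state cannot grow under a channel. It does not say how fast the divergence decays, or what can obstruct the decay. For classical Markov chains both questions have a geometric answer.

To recall it, let $(X_0,X_1)$ be one step of a chain started from its stationary distribution $\pi$. The boundary $\partial(S)$ of a set $S$ is half the probability that exactly one of $X_0,X_1$ lies in $S$. The conductance is $\Phi=\min_{0<\pi(S)\le1/2}\partial(S)/\pi(S)$. Cutting a function $g$ into layers gives the *coarea formula*
$$
\int_{\mathbb R}\partial(\{g>\gamma\})\,\mathrm d\gamma=\tfrac12\,\mathbb E\,|g(X_0)-g(X_1)|.
$$
It yields Cheeger's inequality $\Phi^2/2\le\lambda\le2\Phi$ for the spectral gap of a reversible chain [5, 6]. Level sets also give finer mixing bounds [7, 8, 9], and they characterize the log-Sobolev constant through escape from small sets [9, 10, 11]. This raises the question:

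*Which projections can replace the level sets of a likelihood ratio in a quantum coarea argument?*

For unital channels, the spectral projections of an observable suffice. Hastings [12] and Temme, Kastoryano, Ruskai, Wolf and Verstraete [13] proved Cheeger inequalities in that case. The mechanism goes back to Connes [14]: for a spectral measure $\{F_x\}$, the numbers $\operatorname{Tr}[F_x\,\mathcal N^\dagger(F_y)]/d$ form a joint probability distribution. For a general stationary state $\sigma$, the corresponding numbers $\operatorname{Re}\operatorname{Tr}[\sigma F_x\,\mathcal N^\dagger(F_y)]$ can be negative. Connes and Størmer [15] gave a non-tracial rounding argument for operators that almost commute with the state, but a slow mode of a channel need not have this property.

The non-unital case includes quantum Gibbs samplers [16]. For these, Gamarnik, Kiani and Zlokapa [17] and Rakovszky, Placke, Breuckmann and Khemani [18] showed that suitable bottlenecks force slow mixing. Our concern is the opposite direction, which produces a bottleneck from slow mixing. We know of no earlier result of this kind for general $\sigma$ with constants independent of $\sigma$ and of the dimension.

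In this work, we take the level sets from the layer cake representation of Liu, Hirche and Cheng [1], which expresses the divergences of [3] through the projections $\{\rho>\gamma\sigma\}$. These projections need not commute with $\sigma$ or with each other. Each is, however, an optimal test, and optimality can replace the missing joint distribution.

Throughout, the dimension $d\ge2$ is finite and $\sigma>0$ is a state with smallest eigenvalue $\sigma_{\min}$. For a positive trace-preserving map $\mathcal N$ with $\mathcal N(\sigma)=\sigma$, define the volume and the boundary of a projection $P$ by
$$
\boxed{\;\operatorname{vol}(P):=\operatorname{Tr}[\sigma P],\qquad
\partial_{\mathcal N}(P):=\tfrac12\operatorname{Tr}\big[P^\perp\mathcal N(P\sigma P)+P\,\mathcal N(P^\perp\sigma P^\perp)\big].\;}\tag{1}
$$
If we prepare $\sigma$, measure $P$, apply $\mathcal N$ and measure $P$ again, the two outcomes differ with probability $2\partial_{\mathcal N}(P)$. Let $\Phi$ be the minimum of $\partial_{\mathcal N}(P)/\operatorname{vol}(P)$ over $0<\operatorname{vol}(P)\le\frac12$.

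Our first result is a coarea inequality for this boundary (Theorem 3.2). Without any detailed balance assumption, it shows that the mixing time of $\mathrm e^{t(\mathcal N-\mathrm{id})}$ satisfies
$$
\frac1{11\sqrt\Phi}\le t_{\mathrm{mix}}\le\frac4{\Phi^2}\log\frac4{\sigma_{\min}}.
$$
Both exponents of $\Phi$ are optimal.

Next, let $\mathcal N$ be a channel with Kubo–Martin–Schwinger (KMS) detailed balance. We average the boundary over the modular flow:
$$
\bar\partial_{\mathcal N}(P):=\int_{\mathbb R}\beta(s)\,\partial_{\mathcal N}\big(\sigma^{\mathrm is}P\sigma^{-\mathrm is}\big)\,\mathrm ds,\qquad\beta(s):=\frac2{\cosh2\pi s}.\tag{2}
$$
For a Gibbs state, $s$ is time in units of the inverse temperature. The resulting conductance $\bar\Phi$ obeys the *quantum Cheeger inequality*
$$
\boxed{\;\frac{\bar\Phi^2}{23}\le\lambda\le2\bar\Phi.\;}
$$

Lastly, let $\mathcal L$ be a primitive Lindbladian with KMS detailed balance. The *lifetime* $\tau(P)$ is the time at which the averaged boundary of $P$ under $\mathrm e^{t\mathcal L}$ reaches $\operatorname{vol}(P)/4$. We show that lifetimes determine both the gap and the log-Sobolev constant of [19, 20]:
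$$
\boxed{\;\frac1\lambda\asymp\sup_P\tau(P),\qquad\frac1{\alpha_{\mathrm{LS}}}\asymp\sup_P\,\tau(P)\log\frac1{\operatorname{vol}(P)}.\;}
$$
The suprema run over $0<\operatorname{vol}(P)\le\frac12$, and $\asymp$ means equality up to universal factors.

Section 2 collects preliminaries, and Section 3 proves the coarea inequality. Section 4 applies it to mixing times. Section 5 treats detailed balance, and Section 6 proves the lifetime representations. Section 7 concludes.

**Summary**

| Setting (finite dimension, $\sigma>0$) | Result | Statement |
|---|---|---|
| Positive trace-preserving map fixing $\sigma$ | Coarea inequality | Theorem 3.2 |
| Same | Conductance bounds on mixing | Theorem 4.1 |
| Channel with KMS detailed balance | Two-sided Cheeger inequality | Theorem 5.1 |
| Primitive Lindbladian with KMS detailed balance | Gap and log-Sobolev constant from lifetimes | Theorems 6.1, 6.2 |

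## 2. Preliminaries and basic properties

We write $\langle X,Y\rangle=\operatorname{Tr}[X^\dagger Y]$, $\|\cdot\|_p$ for the Schatten norms, and $\eta:=\sigma^{1/2}$. A *test* is an operator $0\le T\le\mathbf 1$. A *$\sigma$-preserving map* is a positive trace-preserving map that fixes $\sigma$. A *channel* is completely positive and trace preserving.

For Hermitian $A$ and $\gamma\in\mathbb R$, let $P_\gamma:=\{A>\gamma\sigma\}$ be the projection onto the positive part of $A-\gamma\sigma$. The hockey-stick divergence is
$$
E_\gamma(A):=\operatorname{Tr}[(A-\gamma\sigma)_+]=\max_{0\le T\le\mathbf 1}\operatorname{Tr}[T(A-\gamma\sigma)],\tag{3}
$$
and $P_\gamma$ attains the maximum. Hence $E_\gamma(A)$ is convex and Lipschitz in $(\gamma,A)$. For all but finitely many $\gamma$, the operator $A-\gamma\sigma$ is invertible. At such points, $E_\gamma(A)$ has derivative $-\operatorname{vol}(P_\gamma)$ in $\gamma$ and gradient $P_\gamma$ in $A$.

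As in [1], the *Riemann–Stieltjes distribution* of $A$ is $Q(\gamma):=1-\operatorname{vol}(P_\gamma)$. It is the distribution function of a probability measure, which is supported in $[a,b]$ whenever $a\sigma\le A\le b\sigma$.

We use two known representations. The operator layer cake theorem [2, Theorem B.1] states that the derivative of the logarithm at $\sigma$ is
$$
\mathrm D\log[\sigma](A)=\int_0^\infty P_\gamma\,\mathrm d\gamma-\int_{-\infty}^0P_\gamma^\perp\,\mathrm d\gamma.\tag{4}
$$
Frenkel's formula [4], in the form of [1, 3], states that for a state $\rho$,
$$
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\operatorname{Tr}[(\rho-\gamma\sigma)_+]}{\gamma}+\frac{\operatorname{Tr}[(\sigma-\gamma\rho)_+]}{\gamma^2}\Big)\mathrm d\gamma.\tag{5}
$$

**Lemma 2.1.** *For Hermitian $A$, we have $\int v\,\mathrm dQ(v)=\operatorname{Tr}A$, $\int|v|\,\mathrm dQ(v)=\|A\|_1$, and*
$$
Q_2(A):=\int v^2\,\mathrm dQ(v)=\operatorname{Tr}\big[A\,\mathrm D\log[\sigma](A)\big].
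$$
*For every $m\in\mathbb R$,*
$$
V_m(A):=\int(v-m)_+^2\,\mathrm dQ(v)=2\int_m^\infty E_\gamma(A)\,\mathrm d\gamma=2\int_m^\infty(\gamma-m)\operatorname{vol}(P_\gamma)\,\mathrm d\gamma.\tag{6}
$$
*Moreover, $\operatorname{vol}(P_\gamma)\le\|A\|_1/\gamma$ for $\gamma>0$.*

*Proof.* Integrating the derivative in $\gamma$ gives $E_\gamma(A)=\int(v-\gamma)_+\mathrm dQ(v)$. Taking $\gamma$ very negative and then $\gamma=0$ gives the first two identities, and Fubini's theorem gives (6). Next,
$$
\operatorname{Tr}[AP_\gamma]=E_\gamma(A)+\gamma\operatorname{vol}(P_\gamma)=\int_{v>\gamma}v\,\mathrm dQ(v).
$$
Inserting this into (4) gives the formula for $Q_2$. Finally, $\gamma\operatorname{vol}(P_\gamma)\le\operatorname{Tr}[AP_\gamma]\le\|A\|_1$. ∎

Thus $Q_2$ is a positive definite quadratic form with $\|A\|_1^2\le Q_2(A)$. For a state $\rho$, the quantity $Q_2(\rho-\sigma)=Q_2(\rho)-1$ is the layer cake $\chi^2$-divergence.

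**Lemma 2.2.** *Let $\mathcal N$ be $\sigma$-preserving, let $P$ be a projection, and put $T=\mathcal N^\dagger(P)$. Then*
$$
\partial_{\mathcal N}(P)=\operatorname{Re}\langle P\eta,(P-T)\eta\rangle,\qquad\tfrac12\|(P-T)\eta\|_2^2\le\partial_{\mathcal N}(P)\le2\operatorname{vol}(P).
$$

*Proof.* By (1), $2\partial_{\mathcal N}(P)$ is the expectation in $\sigma$ of
$$
P(\mathbf 1-T)P+P^\perp TP^\perp=P+T-PT-TP.\tag{7}
$$
Since $\operatorname{Tr}[\sigma T]=\operatorname{vol}(P)$, the identity follows. The two inequalities follow from $\|T\eta\|_2^2=\operatorname{Tr}[\sigma T^2]\le\operatorname{vol}(P)=\|P\eta\|_2^2$, by expanding the square and by Cauchy–Schwarz, respectively. ∎

## 3. Layer cake representation of dissipation

**Definition 1.** For a $\sigma$-preserving map $\mathcal N$ and Hermitian $A$, the *flux* at level $\gamma$ and the *dissipation* are
$$
J_\gamma(A):=\operatorname{Tr}\big[P_\gamma\,(A-\mathcal N(A))\big],\qquad\mathcal E_{\mathcal N}(A):=\operatorname{Tr}\big[(A-\mathcal N(A))\,\mathrm D\log[\sigma](A)\big].
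$$

**Proposition 3.1** (Coarea formula). *We have $J_\gamma(A)\ge0$ and $\mathcal E_{\mathcal N}(A)=\int_{\mathbb R}J_\gamma(A)\,\mathrm d\gamma$. Along $A_t=\mathrm e^{t(\mathcal N-\mathrm{id})}(A)$,*
$$
\frac{\mathrm d}{\mathrm dt}Q_2(A_t)=-2\,\mathcal E_{\mathcal N}(A_t),\qquad\frac{\mathrm d}{\mathrm dt}V_m(A_t)=-2\int_m^\infty J_\gamma(A_t)\,\mathrm d\gamma.
$$

*Proof.* Since $\mathcal N$ fixes $\sigma$,
$$
J_\gamma(A)=E_\gamma(A)-\operatorname{Tr}\big[\mathcal N^\dagger(P_\gamma)(A-\gamma\sigma)\big],\tag{8}
$$
which is nonnegative by (3). The integral formula follows from (4), because $A-\mathcal N(A)$ is traceless. The first derivative is that of a quadratic form. For the second, differentiate the middle expression in (6) by dominated convergence. ∎

The main step is to bound the boundaries of the level projections by these fluxes.

**Theorem 3.2** (Quantum coarea inequality). *For every $\sigma$-preserving map $\mathcal N$, Hermitian $A$ and $m\in\mathbb R$,*
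$$
\Big(2\int_m^\infty(\gamma-m)\,\partial_{\mathcal N}(P_\gamma)\,\mathrm d\gamma\Big)^2\le8\,V_m(A)\int_m^\infty J_\gamma(A)\,\mathrm d\gamma.\tag{9}
$$
*In particular, if $\phi\ge0$ and $\partial_{\mathcal N}(P_\gamma)\ge\phi\operatorname{vol}(P_\gamma)$ for all $\gamma>m$, then*
$$
\int_m^\infty J_\gamma(A)\,\mathrm d\gamma\ge\frac{\phi^2}8\,V_m(A).\tag{10}
$$

*Proof.* We may assume that the bracket in (9) is positive, and write it as $bV_m$. By Lemma 2.2 and (6), $0<b\le2$.

Put $\epsilon=b/3$. Apply Lemma 3.3 below with $h=\epsilon(\gamma-m)$ and integrate over $\gamma>m$. A change of variables in (6) gives $\int_m^\infty E_{\gamma\pm h}\,\mathrm d\gamma=V_m/(2(1\pm\epsilon))$, so
$$
\epsilon bV_m\le\int_m^\infty J_\gamma\,\mathrm d\gamma+\frac{\epsilon^2}{1-\epsilon^2}V_m.
$$
Therefore
$$
\int_m^\infty J_\gamma\,\mathrm d\gamma\ge\Big(\frac13-\frac1{9-b^2}\Big)b^2V_m\ge\frac2{15}b^2V_m\ge\frac{b^2}8V_m.
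$$
This is (9), and (10) follows from (6). ∎

The next lemma is a noncommutative, Legendre-dual form of the chord inequality of Lovász and Simonovits [7].

**Lemma 3.3.** *For all $\gamma\in\mathbb R$ and $h>0$,*
$$
2h\,\partial_{\mathcal N}(P_\gamma)\le J_\gamma(A)+E_{\gamma+h}(A)+E_{\gamma-h}(A)-2E_\gamma(A).
$$

*Proof.* Put $H=A-\gamma\sigma$, $P=P_\gamma$ and $T=\mathcal N^\dagger(P)$. Consider the two tests
$$
T_-:=PTP,\qquad T_+:=P+P^\perp TP^\perp.
$$
By (7), $\operatorname{Tr}[\sigma(T_+-T_-)]=2\partial_{\mathcal N}(P)$. Since $H$ commutes with $P$, (8) gives
$$
\operatorname{Tr}[H(T_++T_-)]=\operatorname{Tr}[H(P+T)]=2E_\gamma-J_\gamma.
$$
Using $T_\mp$ in (3) at the levels $\gamma\pm h$, we obtain
$$
E_{\gamma+h}+E_{\gamma-h}\ge\operatorname{Tr}[T_-(H-h\sigma)]+\operatorname{Tr}[T_+(H+h\sigma)]=2E_\gamma-J_\gamma+2h\,\partial_{\mathcal N}(P).\qquad∎
$$

The projections in Theorem 3.2 do not depend on $\mathcal N$. We record this in the form needed in Section 5.

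**Corollary 3.4** (Rounding). *Let $A\ne0$ be Hermitian and traceless. There is a random projection $\Pi$ with $0<\operatorname{vol}(\Pi)\le\frac12$, whose law depends only on $A$ and $\sigma$, such that every $\sigma$-preserving map satisfies*
$$
\mathbb E\,\frac{\partial_{\mathcal N}(\Pi)}{\operatorname{vol}(\Pi)}\le\sqrt{\frac{8\,\mathcal E_{\mathcal N}(A)}{Q_2(A)}}.
$$

*Proof.* Let $m$ be a median of $Q$. Put $\Pi_\gamma=P_\gamma$ for $\gamma>m$ and $\Pi_\gamma=P_\gamma^\perp$ for $\gamma<m$, so that $\operatorname{vol}(\Pi_\gamma)\le\frac12$. Since $Q$ has mean zero,
$$
V:=2\int_{\mathbb R}|\gamma-m|\operatorname{vol}(\Pi_\gamma)\,\mathrm d\gamma=\int(v-m)^2\,\mathrm dQ(v)\ge Q_2(A).
$$
Let $\Pi=\Pi_\gamma$, where $\gamma$ has density $2|\gamma-m|\operatorname{vol}(\Pi_\gamma)/V$.

For almost every $\gamma$, the projection of $-A$ at level $-\gamma$ is $P_\gamma^\perp$, and its flux is $J_\gamma(A)$. Apply (9) to $(A,m)$ and to $(-A,-m)$, take square roots, and add using Cauchy–Schwarz. This gives
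$$
2\int_{\mathbb R}|\gamma-m|\,\partial_{\mathcal N}(\Pi_\gamma)\,\mathrm d\gamma\le\sqrt{8V\mathcal E_{\mathcal N}(A)}.
$$
Divide by $V$. ∎

## 4. Application to mixing times

For a $\sigma$-preserving map $\mathcal N$ and $\sigma_{\min}\le r\le\frac12$, define
$$
\Phi(r):=\min_{0<\operatorname{vol}(P)\le r}\frac{\partial_{\mathcal N}(P)}{\operatorname{vol}(P)},\qquad\Phi:=\Phi(\tfrac12).
$$
Let $\rho_t=\mathrm e^{t(\mathcal N-\mathrm{id})}(\rho)$. Let $t_{\mathrm{mix}}$ be the least $t$ such that $\|\rho_t-\sigma\|_1\le\frac12$ for all states $\rho$, or $\infty$ if there is none.

**Theorem 4.1** (Conductance and mixing). *Let $\mathcal N$ be $\sigma$-preserving.*

1. *Every traceless Hermitian $A$ satisfies $\mathcal E_{\mathcal N}(A)\ge\frac18\Phi^2Q_2(A)$. Every eigenvalue $z$ of $\mathcal N$ on the traceless operators satisfies $1-\operatorname{Re}z\ge\Phi^2/8$.*
2. *The mixing time satisfies*
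$$
\frac1{11\sqrt\Phi}\le t_{\mathrm{mix}}\le\min\Big\{\frac4{\Phi^2}\log\frac4{\sigma_{\min}},\;\;8\int_{\sigma_{\min}}^{1/2}\frac{\mathrm dr}{r\,\Phi(r)^2}+\frac{14}{\Phi^2}\Big\}.
$$

*Proof.* The bound on $\mathcal E_{\mathcal N}$ follows from Corollary 3.4. By Proposition 3.1, traceless Hermitian operators then satisfy
$$
Q_2(A_t)\le\mathrm e^{-\Phi^2t/4}Q_2(A).\tag{11}
$$
Applying this to the Hermitian and anti-Hermitian parts of an eigenvector gives the eigenvalue bound.

*Upper bounds.* For a state $\rho$, the distribution $Q$ has mean $1$ and support in $[0,1/\sigma_{\min}]$. Hence $Q_2(\rho)\le1/\sigma_{\min}$, and the first bound follows from (11) with $A=\rho-\sigma$.

For the second we argue as in [9]. Suppose that $N:=Q_2(\rho_t)\ge8$, and put $m=N/4$. Since $(v-m)_+^2\ge v^2-2mv$ for $v\ge0$, we have $V_m(\rho_t)\ge N/2$. All projections above level $m$ have volume at most $r:=4/N$. Proposition 3.1 and (10) give $\frac{\mathrm d}{\mathrm dt}\log r\ge\Phi(r)^2/8$. So $N$ drops to $8$ within the time given by the integral term. By (11), a further time $4\Phi^{-2}\log28\le14\Phi^{-2}$ brings $N-1$ down to $\frac14$.

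*Lower bound.* Let $P$ attain $\Phi$, and put $x=\operatorname{vol}(P)$ and $T_t=\mathrm e^{t(\mathcal N^\dagger-\mathrm{id})}(P)$. By Kadison's inequality, the adjoint of a $\sigma$-preserving map contracts $\|X\eta\|_2$ on Hermitian $X$. Lemma 2.2 therefore gives $\|(T_t-P)\eta\|_2\le t\sqrt{2\Phi x}$.

At $t=t_{\mathrm{mix}}<\infty$ we have $T_t\le(x+\frac14)\mathbf 1\le\frac34\mathbf 1$, so $\|T_t\eta\|_2^2\le\frac34x$. Since $\|P\eta\|_2^2=x$, it follows that $t\sqrt{2\Phi}\ge1-\sqrt3/2$. ∎

The boundary (1) is linear in both the map and the state. This lets us compare dynamics whose stationary states do not commute.

**Corollary 4.2.** *Let $\mathcal N$ be $\sigma$-preserving and $\mathcal N'$ be $\sigma'$-preserving. Suppose that $\mathcal N'-a\mathcal N$ is a positive map for some $a>0$, and that $b^{-1}\sigma\le\sigma'\le b\sigma$. Then*
$$
t'_{\mathrm{mix}}\le\frac{4b^4}{a^2}\,(11\,t_{\mathrm{mix}})^4\log\frac4{\sigma'_{\min}}.
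$$

*Proof.* If $\operatorname{vol}'(P)\le\frac12$, then
$$
\partial'_{\mathcal N'}(P)\ge\frac ab\,\partial_{\mathcal N}(P)\ge\frac ab\,\Phi\min\{\operatorname{vol}(P),\operatorname{vol}(P^\perp)\}\ge\frac a{b^2}\,\Phi\operatorname{vol}'(P).
$$
Now apply Theorem 4.1 to both maps. ∎

*Remark 1.* The exponent $2$ in Theorem 4.1 is optimal. Take the channel that measures a vertex of the $d$-cycle and moves it to a random neighbour, with $\sigma=\mathbf 1/d$. Given $P$, include each vertex $k$ in a random set independently with probability $P_{kk}$. The expected classical boundary of this set is $\partial_{\mathcal N}(P)$, which shows that $\Phi$ is within a factor $4$ of the classical conductance. Thus $\Phi\asymp1/d$, while $t_{\mathrm{mix}}\asymp d^2$. The exponent $\frac12$ is treated in Proposition 5.3.

## 5. Cheeger's inequality under detailed balance

Put $\Gamma(X)=\sigma^{1/4}X\sigma^{1/4}$, $\Delta(X)=\sigma X\sigma^{-1}$ and $U_s=\Delta^{\mathrm is}$.

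**Definition 2.** A channel $\mathcal N$ satisfies *(KMS) detailed balance* if
$$
K_{\mathcal N}:=\mathrm{id}-\Gamma^{-1}\mathcal N\Gamma
$$
is self-adjoint, that is, if $\mathcal N\Gamma^2=\Gamma^2\mathcal N^\dagger$. Then $\mathcal N(\sigma)=\sigma$ and $K_{\mathcal N}\eta=0$. The *spectral gap* $\lambda$ is the least eigenvalue of $K_{\mathcal N}$ on $\eta^\perp$. The *averaged conductance* $\bar\Phi$ is the minimum of $\bar\partial_{\mathcal N}(P)/\operatorname{vol}(P)$ over $0<\operatorname{vol}(P)\le\frac12$.

The average in (2) has no effect if $P$ commutes with $\sigma$, or if $\mathcal N$ commutes with every $U_s$. The latter holds for Davies dynamics.

**Theorem 5.1** (Quantum Cheeger inequality). *Every channel with detailed balance satisfies*
$$
\frac{\bar\Phi^2}{23}\le\lambda\le2\bar\Phi.
$$

The proof uses the rotated channels $\mathcal N_s:=U_{-s}\mathcal NU_s$. They satisfy detailed balance, and $\partial_{\mathcal N_s}(P)=\partial_{\mathcal N}(U_sP)$. Write $c(s):=\cosh2\pi s$. Inverting a Lyapunov equation with the kernel $\beta=2/c$, as we do next, is a familiar device for KMS-symmetric semigroups [16, 21].

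**Lemma 5.2.** *Let $\mathcal N$ be a channel with detailed balance. Then $K_{\mathcal N}\ge0$, and*
$$
\bar\partial_{\mathcal N}(P)=\langle P\eta,K_{\mathcal N}(P\eta)\rangle,\qquad K_{\mathcal N_s}+K_{\mathcal N_{-s}}\le2c(s)K_{\mathcal N}.\tag{12}
$$
*Hence, for an even probability density $w$, the channel $\mathcal M=\int w(s)\mathcal N_s\,\mathrm ds$ satisfies $K_{\mathcal M}\le\big(\int wc\big)K_{\mathcal N}$.*

*Proof.* Put $G=\Delta^{-1/4}K_{\mathcal N}\Delta^{1/4}$ and $W=\frac12(G+G^\dagger)$. Since $\Delta^{1/4}(X\eta)=\Gamma(X)$, detailed balance gives
$$
G(X\eta)=(X-\mathcal N^\dagger(X))\,\eta.
$$
The Schwarz inequality gives $\|\mathcal N^\dagger(X)\eta\|_2\le\|X\eta\|_2$ for all $X$, so $W\ge0$. By Lemma 2.2, $\langle P\eta,W(P\eta)\rangle=\partial_{\mathcal N}(P)$.

Between eigenvectors of $\log\Delta$ with eigenvalues $\omega,\omega'$, the entry of $W$ is that of $K_{\mathcal N}$ multiplied by $\cosh\frac{\omega-\omega'}4$. Since $\int\beta(t)\mathrm e^{\mathrm i\nu t}\,\mathrm dt=1/\cosh(\nu/4)$, we get
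$$
K_{\mathcal N}=\int\beta(t)\,U_{-t}WU_t\,\mathrm dt.
$$
This proves positivity and the identity in (12).

The same formula with $\beta(t-s)$ in place of $\beta(t)$ represents $K_{\mathcal N_s}$. The inequality in (12) therefore follows from $W\ge0$ and
$$
\frac1{\cosh(a-b)}+\frac1{\cosh(a+b)}=\frac{2\cosh a\cosh b}{\cosh^2a+\sinh^2b}\le\frac{2\cosh b}{\cosh a}.\qquad∎
$$

*Proof of Theorem 5.1.* Let $x=\operatorname{vol}(P)\le\frac12$. The component of $P\eta$ orthogonal to $\eta$ has squared norm $x(1-x)\ge x/2$. By (12), $\lambda\le2\bar\Phi$.

For the lower bound we round a slow mode of an averaged channel. The weight $\beta$ itself is unsuitable, because $\int\beta c=\infty$. Instead, put
$$
Z=\int c^{-3/2},\qquad w=\frac{c^{-3/2}}Z,\qquad I=\int c^{-1/2}=\frac{\mathrm B(\frac14,\frac12)}{2\pi}<0.84,
$$
where $\mathrm B$ is the beta function. By Lemma 5.2, the channel $\mathcal M=\int w(s)\mathcal N_s\,\mathrm ds$ has gap $\lambda'\le\lambda I/Z$.

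Since $K_{\mathcal M}$ preserves Hermiticity, it has a Hermitian eigenvector $\xi\perp\eta$ with eigenvalue $\lambda'$. Then $A=\Gamma(\xi)$ is traceless and $A-\mathcal M(A)=\lambda'A$. Thus the nonnegative numbers $R_s:=\mathcal E_{\mathcal N_s}(A)/Q_2(A)$ satisfy $\int w(s)R_s\,\mathrm ds=\lambda'$.

Corollary 3.4 provides one random projection that works for all the maps $\mathcal N_s$. By Cauchy–Schwarz,
$$
\bar\Phi^2\le\Big(\int\beta(s)\sqrt{8R_s}\,\mathrm ds\Big)^2\le8\lambda'\int\frac{\beta^2}w=32\,ZI\lambda'\le32I^2\lambda\le23\lambda.\qquad∎
$$

*Remark 2.* The theorem also bounds the usual KMS Dirichlet form of the bottleneck. Indeed, $\Gamma(P)=\frac12\int\beta(s)\,U_s(P\eta+\eta P)\,\mathrm ds$. So (12) and Minkowski's inequality give
$$
\langle\Gamma(P),K_{\mathcal N}\Gamma(P)\rangle\le\Big(\int\beta\sqrt c\Big)^2\bar\partial_{\mathcal N}(P)\le3\,\bar\partial_{\mathcal N}(P).
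$$

**Proposition 5.3** (The average is needed). *There is a family of qutrit channels with detailed balance with respect to one fixed $\sigma$, along which $0<\lambda\to0$, $\Phi=O(\lambda^2)$ and $t_{\mathrm{mix}}=O(\Phi^{-1/2})$.*

*Proof.* Let $\sigma$ be diagonal with distinct eigenvalues, let $v\in\mathbb C^3$ have no zero coordinate, and put $S=\sigma^{1/4}$. Define $L=|a\rangle\langle b|$ with $a=Sv$ and $b=S^{-1}v$. Solving entry by entry, there is a Hermitian $B$ with $SBS^{-1}+S^{-1}BS=L^\dagger L$. With $M=SBS^{-1}$, the map
$$
\mathcal L(\rho)=L\rho L^\dagger-M\rho-\rho M^\dagger
$$
is a Lindbladian. The operator $\Gamma^{-1}\mathcal L\Gamma$ sends $\xi$ to $|v\rangle\langle v|\xi|v\rangle\langle v|-B\xi-\xi B$, so it is self-adjoint. Hence the channels $\mathrm e^{\epsilon\mathcal L}$ satisfy detailed balance.

We check that the gap is positive. If $\mathcal L^\dagger(X)=0$, then
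$$
0=\operatorname{Tr}[\sigma\mathcal L^\dagger(X^\dagger X)]=\|[L,X]\eta\|_2^2,
$$
so $a$ is an eigenvector of $X$. By (12), the kernel of $\mathcal L^\dagger$ is invariant under $U_s$. Thus every $\sigma^{\mathrm is}a$ is an eigenvector of $X$, with the same eigenvalue by continuity. These vectors span $\mathbb C^3$, so $X$ is scalar. It follows that $\mathrm e^{\epsilon\mathcal L}$ has gap of order $\epsilon$ and $t_{\mathrm{mix}}=O(1/\epsilon)$ as $\epsilon\to0$.

Let $P$ project onto a vector orthogonal to $a$ and $b$. Then $[L,P]=0$, and (1) gives
$$
\partial_{\mathrm e^{\epsilon\mathcal L}}(P)=\partial_{\mathrm e^{\epsilon\mathcal L}}(P^\perp)=\frac\epsilon2\,\|[L,P]\eta\|_2^2+O(\epsilon^2)=O(\epsilon^2).\qquad∎
$$

## 6. Lifetime representations

In this section, $\mathcal L$ is a Lindbladian with detailed balance, so that $K:=-\Gamma^{-1}\mathcal L\Gamma\ge0$. We assume that it is *primitive*, meaning that the least eigenvalue $\lambda$ of $K$ on $\eta^\perp$ is positive. Write $\mathcal D(\xi):=\langle\xi,K\xi\rangle$. The maps $\mathrm e^{-tK}$ are completely positive and fix $\eta$. The letter $C$ denotes universal constants that may change from line to line.

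**Definition 3.** Let $0<x=\operatorname{vol}(P)\le\frac12$. By (12),
$$
\bar\partial_{\mathrm e^{t\mathcal L}}(P)=\langle P\eta,(\mathrm{id}-\mathrm e^{-tK})(P\eta)\rangle,
$$
which increases strictly from $0$ to $x(1-x)$. The *lifetime* $\tau(P)$ is the time at which it equals $x/4$. We put
$$
\tau_{\max}:=\sup_P\tau(P),\qquad\Theta:=\sup_P\,\tau(P)\log\frac1{\operatorname{vol}(P)}.
$$

### 6.1. The spectral gap

**Theorem 6.1.** *For a primitive Lindbladian with detailed balance,*
$$
\frac1{368\,\lambda}\le\tau_{\max}\le\frac{\log2}\lambda.
$$

*Proof.* The upper bound follows from $\bar\partial_{\mathrm e^{t\mathcal L}}(P)\ge(1-\mathrm e^{-\lambda t})x/2$. At $t=\tau_{\max}$, the channel $\mathrm e^{t\mathcal L}$ has $\bar\Phi\ge\frac14$ and gap $1-\mathrm e^{-\lambda t}\le\lambda t$. Theorem 5.1 gives $\lambda t\ge1/368$. ∎

### 6.2. The log-Sobolev constant

Let $\alpha_{\mathrm{LS}}$ be the largest constant such that $\alpha_{\mathrm{LS}}\,D(\rho\|\sigma)\le\mathcal D(\sqrt\rho)$ for all states $\rho$.

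**Theorem 6.2.** *There is a universal constant $C$ such that every primitive Lindbladian with detailed balance satisfies*
$$
\frac\Theta4\le\frac1{\alpha_{\mathrm{LS}}}\le C\,\Theta.
$$

*Proof of the first inequality.* Let $x=\operatorname{vol}(P)\le\frac12$, $t=\tau(P)$ and $\zeta=\mathrm e^{-tK}(P\eta)$. Then $\langle P\eta,\zeta\rangle=\frac34x$. Cauchy–Schwarz and the spectral theorem give
$$
\tfrac9{16}x\le\|P\zeta\|_2^2\le\|\zeta\|_2^2\le\tfrac34x,\qquad\mathcal D(\zeta)\le\frac x{2\mathrm et}.
$$
So the state $\rho=\zeta\zeta^\dagger/\|\zeta\|_2^2$ has $\operatorname{Tr}[\rho P]\ge\frac34$. By data processing,
$$
D(\rho\|\sigma)\ge\tfrac34\log\tfrac3{4x}+\tfrac14\log\tfrac1{4(1-x)}\ge\tfrac16\log\tfrac1x.
$$
The last inequality holds at $x=\frac12$, and the middle expression has derivative at least $\frac12$ with respect to $\log\frac1x$.

Next we use a standard property of complete Dirichlet forms. The block operators
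$$
Y_\pm=\begin{pmatrix}|\zeta^\dagger|&\pm\zeta\\\pm\zeta^\dagger&|\zeta|\end{pmatrix}
$$
are positive and orthogonal. Hence $\langle Y_-,(\mathrm{id}\otimes\mathrm e^{-sK})Y_+\rangle\ge0$, with equality at $s=0$. Differentiating there gives $\mathcal D(|\zeta^\dagger|)+\mathcal D(|\zeta|)\le2\mathcal D(\zeta)$. Therefore $\mathcal D(\sqrt\rho)\le\frac{16}{9\mathrm et}\le\frac2{3t}$, and so $\alpha_{\mathrm{LS}}\,t\log\frac1x\le4$. ∎

For the second inequality we first treat operators that live on a single scale. This is where the coarea inequality enters.

**Lemma 6.3.** *Let $u\ge2$. Let $\zeta$ be Hermitian with $\|\Gamma^{-1}(\zeta)\|_\infty\le u^2$ and $\|\Gamma(\zeta)\|_1\le1/u$. Then*
$$
\|\zeta\|_2^2\,\log u\le C\,\Theta\,\mathcal D(\zeta)+\frac{12}{\sqrt u}.
$$

*Proof.* Put $t=\Theta/\log u$ and $\mathcal N=\mathrm e^{t\mathcal L}$. Every nonzero projection with $\operatorname{vol}(P)\le1/u$ has $\tau(P)\le t$, so $\bar\partial_{\mathcal N}(P)\ge\frac14\operatorname{vol}(P)$.

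Let $w$ be the normalized restriction of $\beta$ to $[-\frac12,\frac12]$, and put $\mathcal M=\int w(s)\mathcal N_s\,\mathrm ds$. The discarded mass is at most $\frac4\pi\mathrm e^{-\pi}<\frac1{16}$. Lemmas 2.2 and 5.2 therefore give
$$
\partial_{\mathcal M}(P)\ge\tfrac18\operatorname{vol}(P)\quad\text{if }\operatorname{vol}(P)\le1/u,\qquad\text{and}\qquad K_{\mathcal M}\le3K_{\mathcal N}\le3tK.\tag{13}
$$

Put $X=\Gamma^{-1}(\zeta)$, $A=\Gamma(\zeta)=\eta X\eta$ and $A_\theta=\mathrm e^{\theta(\mathcal M-\mathrm{id})}(A)$. Since $\|A_\theta\|_1\le1/u$, all level projections of $\pm A_\theta$ above level $1$ have volume at most $1/u$. By Proposition 3.1, (10) and (13),
$$
V_1(\pm A_\theta)\le\mathrm e^{-\theta/256}\,V_1(\pm A)\le\mathrm e^{-\theta/256}u^4.
$$
Take $\theta=2560\log u$. Then $E_2(\pm A_\theta)\le\frac12V_1(\pm A_\theta)\le\frac12u^{-6}$ by (6). Consequently,
$$
\pm A_\theta\le B:=2\sigma+(A_\theta-2\sigma)_++(-A_\theta-2\sigma)_+,\qquad\|B-2\sigma\|_1\le u^{-6}.
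$$

We now smooth as in [22]. Write $A_\theta=B^{1/2}YB^{1/2}$ with $\|Y\|_\infty\le1$. The Powers–Størmer inequality gives $\|B^{1/2}-\sqrt2\,\eta\|_2\le\|B-2\sigma\|_1^{1/2}\le u^{-3}$, so
$$
\|A_\theta-2\eta Y\eta\|_1\le(\sqrt3+\sqrt2)\,u^{-3}\le4u^{-3}.
$$
It follows that
$$
\langle\zeta,\mathrm e^{-\theta K_{\mathcal M}}\zeta\rangle=\operatorname{Tr}[XA_\theta]\le2\,|\operatorname{Tr}[YA]|+4u^{-3}\|X\|_\infty\le\frac6u.
$$

Finally, $\frac12\log u\le y+\sqrt u\,\mathrm e^{-y}$ for all real $y$. Substitute the operator $\theta K_{\mathcal M}$ for $y$ and take the expectation in $\zeta$. Since $\theta K_{\mathcal M}\le7680\,\Theta K$ by (13), the claim follows. ∎

Classically, the scales are combined by truncating a function at several levels [10]. We replace truncation by Hilbert–Schmidt projection onto order intervals, an operation from the theory of noncommutative Dirichlet forms [23].

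**Lemma 6.4.** *Every Hermitian $\xi$ with $\|\xi\|_2=1$ satisfies $D(\xi^2\|\sigma)\le C\,\Theta\,\mathcal D(\xi)+C$.*

*Proof.* For $j\ge0$, put $u_j=2^{2^j}$ and
$$
\mathcal C_j:=\{\zeta=\zeta^\dagger:-u_j\eta\le\zeta\le u_j\eta\}=\{\Gamma(X):X=X^\dagger,\ \|X\|_\infty\le u_j\}.
$$
Set $\xi_0=\xi$. Let $\zeta_j$ be the point of $\mathcal C_j$ nearest to $\xi_j$, and set $\xi_{j+1}=\xi_j-\zeta_j$. The nearest-point property says that
$$
\langle\xi_{j+1},\zeta_j\rangle=\max_{\zeta\in\mathcal C_j}\langle\xi_{j+1},\zeta\rangle=u_j\,\|\Gamma(\xi_{j+1})\|_1.\tag{14}
$$

*Energies.* The maps $\mathrm e^{-tK}$ preserve $\mathcal C_j$. Inserting $\mathrm e^{-tK}\zeta_j$ in (14) and differentiating at $t=0$ gives $\langle\xi_{j+1},K\zeta_j\rangle\ge0$. Hence $\mathcal D(\xi_j)\ge\mathcal D(\zeta_j)+\mathcal D(\xi_{j+1})$, and so $\sum_j\mathcal D(\zeta_j)\le\mathcal D(\xi)$.

*Norms.* By (14),
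$$
\|\xi_j\|_2^2=\|\zeta_j\|_2^2+\|\xi_{j+1}\|_2^2+2u_j\,\|\Gamma(\xi_{j+1})\|_1.
$$
Thus $\|\xi_j\|_2\le1$ and $\|\Gamma(\xi_{j+1})\|_1\le1/(2u_j)$. Also $\xi_{j+1}=0$ once $u_j\sqrt{\sigma_{\min}}\ge1$.

For $j\ge1$, the operator $\zeta_j=\xi_j-\xi_{j+1}$ therefore satisfies the hypotheses of Lemma 6.3 with $u=u_{j-1}$. We also have $\xi_j=\sum_{i\ge j}\zeta_i$, so
$$
2^{j/2}\|\xi_j\|_2\le\sum_{i\ge j}2^{-(i-j)/2}\,2^{i/2}\|\zeta_i\|_2.
$$
Young's convolution inequality and Lemma 6.3 give
$$
\sum_{j\ge1}2^j\|\xi_j\|_2^2\le12\sum_{j\ge1}2^j\|\zeta_j\|_2^2\le C\,\Theta\,\mathcal D(\xi)+C.\tag{15}
$$

*Entropy.* Let $P=\{\xi^2>\gamma\sigma\}$, so that $\operatorname{vol}(P)\le1/\gamma$. We have $\xi-\xi_j=\Gamma(X)$ with $\|X\|_\infty\le\sum_{i<j}u_i\le u_j$. Since $\|P\sigma^{1/4}\|_4^4=\|P\eta P\|_2^2\le\operatorname{vol}(P)$, Hölder's inequality gives $\|P\,\Gamma(X)\|_2\le u_j\gamma^{-1/4}$. Therefore, for $u_j^8\le\gamma\le u_{j+1}^8$,
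$$
E_\gamma(\xi^2)\le\|P\xi\|_2^2\le2\|\xi_j\|_2^2+2\gamma^{-1/4}.
$$
This interval has measure $8\cdot2^j\log2$ with respect to $\mathrm d\gamma/\gamma$. On $[1,u_1^8]$ we use $E_\gamma\le1$, and the second term of (5) contributes at most $1$. Thus (5) gives
$$
D(\xi^2\|\sigma)\le C+C\sum_{j\ge1}2^j\|\xi_j\|_2^2,
$$
and (15) completes the proof. ∎

*Proof of the second inequality in Theorem 6.2.* It remains to remove the additive constant. We use the quantum form of Rothaus's lemma (see [19]), which can be obtained as follows.

Put $\|X\|_{p,\sigma}:=\|\sigma^{1/2p}X\sigma^{1/2p}\|_p$ and $X_0:=X-\operatorname{Tr}[\sigma X]\mathbf 1$. The convexity inequality of Ricard and Xu [24], for the conditional expectation onto the scalars, states that
$$
\|X\|_{p,\sigma}^2\ge|\operatorname{Tr}[\sigma X]|^2+(p-1)\,\|X_0\|_{p,\sigma}^2,\qquad1<p\le2.\tag{16}
$$
Equality holds at $p=2$. For Hermitian $X$ and $\xi=\Gamma(X)$, direct differentiation gives
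$$
2\,\frac{\mathrm d}{\mathrm dp}\|X\|_{p,\sigma}^2\Big|_{p=2}=\|\xi\|_2^2\;D\Big(\frac{\xi^2}{\|\xi\|_2^2}\,\Big\|\,\sigma\Big)=:\operatorname{Ent}(\xi),
$$
with $\operatorname{Ent}(0)=0$.

Take $X=\Gamma^{-1}(\sqrt\rho)$ and $\xi'=\Gamma(X_0)$. Then $\xi'\perp\eta$ and $\mathcal D(\xi')=\mathcal D(\sqrt\rho)$. Differentiating (16) at $p=2$ and applying Lemma 6.4, we obtain
$$
D(\rho\|\sigma)\le\operatorname{Ent}(\xi')+2\|\xi'\|_2^2\le C\,\Theta\,\mathcal D(\xi')+C\|\xi'\|_2^2\le C\Big(\Theta+\frac1\lambda\Big)\mathcal D(\sqrt\rho).
$$
By Theorem 6.1, $1/\lambda\le368\,\tau_{\max}\le368\,\Theta/\log2$. ∎

### 6.3. The relative entropy

To pass to entropy decay we need a weak form of the $L_1$-regularity considered in [19, 20]. We include a short proof for completeness.

**Corollary 6.5.** *There is a universal constant $C$ such that, for every primitive Lindbladian with detailed balance and every state $\rho$,*
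$$
D(\mathrm e^{t\mathcal L}(\rho)\|\sigma)\le\mathrm e^{-t/(C\Theta)}\,D(\rho\|\sigma).
$$

*Proof.* By continuity, we may assume $\rho>0$. On the strip $0\le\operatorname{Re}z\le1$, consider the bounded analytic function
$$
h_t(z):=\operatorname{Tr}\big[\sigma^{-z/2}\rho^z\sigma^{-z/2}\;\mathrm e^{t\mathcal L}\big(\sigma^{z/2}\rho^{1-z}\sigma^{z/2}\big)\big].
$$
For $\operatorname{Re}z=0$, trace-norm contractivity gives $|h_t|\le1$. For $\operatorname{Re}z=1$, the same bound follows from $\mathrm e^{t\mathcal L}(\eta Y\eta)=\eta\,\mathrm e^{t\mathcal L^\dagger}(Y)\,\eta$ and operator-norm contractivity. So $|h_t|\le1$ on the strip.

Since $h_0\equiv1$, the function $g:=-\partial_th_t|_{t=0}$ has nonnegative real part on the strip. It satisfies
$$
g(0)=0,\qquad g'(0)=-\operatorname{Tr}[\mathcal L(\rho)(\log\rho-\log\sigma)],\qquad g(\tfrac12)=\mathcal D(\sqrt\rho).
$$
Harnack's inequality, transferred from the disc by $z\mapsto\tan\frac\pi2(z-\frac12)$, gives $g(y)\ge\tan(\pi y/2)\,g(\frac12)$ for $0<y\le\frac12$. Hence
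$$
g'(0)\ge\frac\pi2\,\mathcal D(\sqrt\rho)\ge\frac\pi2\,\alpha_{\mathrm{LS}}\,D(\rho\|\sigma).
$$
The left side is the rate at which the relative entropy decreases at $\rho$. Apply this along the trajectory and use Theorem 6.2. ∎

## 7. Conclusions

We have shown that the projections behind the layer cake representation satisfy a coarea inequality for every $\sigma$-preserving map. As a result, slow mixing is always witnessed by a two-outcome projective measurement whose outcome rarely changes. Under KMS detailed balance, the modular-averaged lifetimes of such measurements determine the spectral gap and the log-Sobolev constant of a primitive Lindbladian up to universal factors.

Some questions remain open. We have not optimized the constants, and we do not know whether the classical constant $\frac12$ is valid in Theorem 4.1. Corollary 6.5 bounds the decay rate of the relative entropy from one side only. It would also be useful to have methods for bounding $\bar\partial$ from below for specific local Hamiltonians, since such bounds now translate directly into mixing estimates for Gibbs samplers.

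## References

[1] P.-C. Liu, C. Hirche, and H.-C. Cheng, "Layer cake representations for quantum divergences," arXiv:2507.07065.

[2] H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232.

[3] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," *Commun. Math. Phys.* 405, 208, 2024.

[4] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum* 7, 1102, 2023.

[5] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.* 309, 1988.

[6] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inform. Comput.* 82, 1989.

[7] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," *Proc. FOCS*, 1990.

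[8] L. Lovász and R. Kannan, "Faster mixing via average conductance," *Proc. STOC*, 1999.

[9] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.* 11, 2006.

[10] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Math. J.* 44, 1995.

[11] J. Hermon and Y. Peres, "A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities," *Probab. Theory Relat. Fields* 170, 2018.

[12] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A* 76, 032315, 2007.

[13] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete, "The $\chi^2$-divergence and mixing times of quantum Markov processes," *J. Math. Phys.* 51, 122201, 2010.

[14] A. Connes, "Classification of injective factors," *Ann. of Math.* 104, 1976.

[15] A. Connes and E. Størmer, "Homogeneity of the state space of factors of type III$_1$," *J. Funct. Anal.* 28, 1978.

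[16] C.-F. Chen, M. J. Kastoryano, and A. Gilyén, "An efficient and exact noncommutative quantum Gibbs sampler," arXiv:2311.09207.

[17] D. Gamarnik, B. T. Kiani, and A. Zlokapa, "Slow mixing of quantum Gibbs samplers," arXiv:2411.04300.

[18] T. Rakovszky, B. Placke, N. P. Breuckmann, and V. Khemani, "Bottlenecks in quantum channels and finite temperature phases of matter," arXiv:2412.09598.

[19] R. Olkiewicz and B. Zegarliński, "Hypercontractivity in noncommutative $L_p$ spaces," *J. Funct. Anal.* 161, 1999.

[20] M. J. Kastoryano and K. Temme, "Quantum logarithmic Sobolev inequalities and rapid mixing," *J. Math. Phys.* 54, 052202, 2013.

[21] M. Vernooij and M. Wirth, "Derivations and KMS-symmetric quantum Markov semigroups," *Commun. Math. Phys.* 403, 2023.

[22] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inf. Theory* 55, 2009.

[23] F. Cipriani, "Dirichlet forms and Markovian semigroups on standard forms of von Neumann algebras," *J. Funct. Anal.* 147, 1997.

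[24] É. Ricard and Q. Xu, "A noncommutative martingale convexity inequality," *Ann. Probab.* 44, 2016.
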